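\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Recovering unrecorded competing hazards under double truncation:\\ generic identification and smoothing in age--period--cohort models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disease register built by interval sampling lists the people diagnosed between two dates. It has no count of the population at risk and no record of those who left that population for another reason. Suppose that the population is depleted by a known number $r$ of causes, that each hazard is a product of unspecified age, period and cohort effects, and that only one cause is recorded. We prove that, under two conditions which hold generically, the recorded cases determine all $r$ hazards up to their order. This is true for every $r$, every length of the sampling interval and every birth process. It remains true with an unknown multiplicative reporting probability and an unknown additive migration rate. When all the unknown functions lie in a known ball of functions with Lipschitz derivative, a kernel estimator attains the pointwise rate $n^{-2/7}$, which is optimal for the unrecorded causes, and it is asymptotically normal when undersmoothed. With complete reporting and no migration the recorded cause can be singled out, and its hazard is estimated with mean integrated squared error $O(n^{-4/5})$. The two conditions require all three effects to be present in every cause, so they exclude hazards that depend on age alone.
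\end{abstract}

\section{Introduction}

Data on the age at onset of a disease often come from hospital admissions. An example is the EPIHeart study of acute coronary syndrome (ACS), analysed by Moreira, de U\~na-\'Alvarez, Santos and Barros \cite{MUSB}, which consists of the patients admitted to two Portuguese hospitals over seventeen months. The aim is to describe the risk of infarction at each age. But the sample does not say how many people were at risk, or how many died of something else, moved away or were treated elsewhere. The risk itself also changes between generations.

This design is called interval sampling, and it makes the age at diagnosis doubly truncated. The standard correction is the estimator of Efron and Petrosian \cite{EP}; see \cite{dUVK} for its asymptotic theory. It assumes that the lifetime is independent of the birth date, and that the sampling windows cover its support \cite{Woo}. Under these assumptions, kernel estimators of the hazard rate are introduced in \cite{MUSB}, with an asymptotic mean integrated squared error (MISE) of order $n^{-4/5}$. Independence is also assumed in recent work on spline smoothing \cite{BdU}. A parametric copula is allowed in \cite{MUB}, where identifiability is left open. These methods do not model competing causes. When such causes act, the quantity they estimate is not the hazard faced by a person who is alive and healthy.

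Several authors have used structural assumptions in place of a missing denominator. Proportional hazards are used for truncated AIDS data in \cite{FMS}. In fisheries, a mortality that factorizes into age and year effects is fitted to catches, with the competing natural mortality supplied from outside \cite{PS}. Age--period--cohort models are fitted to counts without exposures in \cite{MNN}, in order to forecast the counts. The identification theory of these models \cite{CS,HB} starts from known rates, and that of competing risks \cite{HH} starts from the time and cause of every failure. We know of no earlier result that recovers the hazards of an arbitrary number of unrecorded causes from doubly truncated cases of a single cause.

In this paper we show that this is generically possible when every hazard is a product of age, period and cohort effects. The cases determine the sum of the hazards up to an additive function of the three time scales. The main step is to prove that such a sum has only one decomposition. For a full three-way array, uniqueness of this kind is Kruskal's theorem \cite{Kru}, which underlies many results on latent structure \cite{AMR}. That theorem does not apply here: any two time scales determine the third, so only one plane of the array is seen. We use the tangent space method of Terracini, as developed for tensors in \cite{CO} and for partially observed tensors in \cite{CMNT}. The new part is the proof that the tangent spaces on this plane are independent and determine their points of contact, for any number of causes.

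The paper is organized as follows. Section 2 introduces the model and the estimators. Section 3 gives the results on identification and on rates of convergence. Section 4 contains examples, and Section 5 the conclusions. The proofs are in the Appendix.

\section{Notation and estimators}

\subsection{The sampling model}

Let $u$ be the age of a person when the sampling interval opens, let $t\in(0,\tau)$ be calendar time, and let $x=u+t$ be the current age. Put $(z_1,z_2,z_3)=(-x,t,u)$, so that $z_1+z_2+z_3=0$. Cases are collected in a bounded hexagon
\[
\Omega=\{z:\ z_k\in I_k=(z_k^-,z_k^+),\ k=1,2,3\}
\]
whose six sides have positive length. This means that
\begin{equation}\label{hex}
z_1^++z_2^-+z_3^-<0<z_1^-+z_2^++z_3^+,
\end{equation}
and likewise for every permutation of the indices. Ordinary interval sampling of a range of cohorts gives such a region once the youngest and oldest ages are trimmed, by however little. Lines on which $x$, $t$ or $u$ is constant are called age, period and cohort lines.

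A function on $\Omega$ is \emph{multiplicative} if it equals $a(x)p(t)c(u)$, where the three \emph{effects} are positive and continuously differentiable on their closed ranges. It is \emph{additive} if it equals $g_1(z_1)+g_2(z_2)+g_3(z_3)$ with $g_k$ continuous on $I_k$. Let $t=t_*(u)$ be the segment joining the midpoints of the two sides on which $u$ is constant, and write
\[
Dy=\frac{\partial y(u,t)}{\partial t},\qquad Jy(u,t)=\int_{t_*(u)}^t y(u,s)\,ds
\]
for differentiation and integration along cohort lines.

People leave the population at risk through $r$ causes, with multiplicative cause-specific hazards
\[
\lambda_j(u,t)=a_j(x)\,p_j(t)\,c_j(u),\qquad j=1,\ldots,r.
\]
No independence between latent failure times is assumed. There is also a bounded additive net emigration rate $\mu$, of either sign. Only events of cause 1 are recorded, and each is reported with a multiplicative probability $\rho$. The data are independent pairs $Z_i=(U_i,T_i)$, $1\le i\le n$, and $X_i=U_i+T_i$ is the age at diagnosis. Their density on $\Omega$ is
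\begin{equation}\label{dens}
m=\nu(u)\,\rho\,\lambda_1\exp\Big\{-J\Big(\mu+\sum_{j=1}^r\lambda_j\Big)\Big\}.
\end{equation}
The positive function $\nu$ is arbitrary. It absorbs the birth process, everything that happens outside $\Omega$, and the normalizing constant. All the functions in \eqref{dens} are unknown. We call this the \emph{full model}. The \emph{basic model} is the case where $\rho$ is constant and $\mu=0$. In both,
\begin{equation}\label{key}
-D\log m=\sum_{j=1}^r\lambda_j+\eta,\qquad\text{where }\eta=\mu-D\log(\rho\lambda_1)\text{ is additive}.
\end{equation}
The targets are the surfaces $\lambda_j$. As always, their separate effects are defined only up to a log-linear trend \cite{CS}.

\subsection{Limitations of the age-only model}

Independent truncation corresponds to hazards that depend on age alone. In the basic model $m$ is then a function of $u$ times $f(x)=\lambda_1(x)\exp\{-\int^x\sum_j\lambda_j\}$. Take any other age-only hazards $\bar\lambda_2,\ldots,\bar\lambda_r$, let $M$ be a primitive of their sum, and let $x_{\max}$ be the oldest age in $\Omega$. For every $C>0$ the hazard
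\[
\bar\lambda_1(x)=\frac{f(x)e^{M(x)}}{C+\int_x^{x_{\max}}fe^{M}}
\]
gives the same $m$, after a change of $\nu$. So in this model the cases say nothing about the competing hazards, and they do not determine $\lambda_1$. Identification has to come from variation between periods and cohorts.

\subsection{The hazard estimators}

Equation \eqref{dens} can be written as
\begin{equation}\label{param}
\log m_\theta=b_1(x)+b_2(t)+t\,b_3(u)+b_4(u)-\sum_{j=1}^rJ\lambda_j,
\end{equation}
where $\theta$ lists $b_1,\ldots,b_4$ and the logarithms of the $3r$ effects. Fix $B<\infty$. Let $\Theta$ be the set of $\theta$ such that $\int m_\theta=1$ and each listed function $f$ satisfies $\|f\|_\infty+\|f'\|_\infty+\mathrm{Lip}(f')\le B$. The basic model is the subset $\Theta_0$ on which $b_1=\log a_1$, $b_2=\log p_1$ and $b_3=0$. Both sets are compact in the $C^1$ topology. Let $\hat\theta$ maximize $\prod_im_\theta(Z_i)$ over $\Theta$ or $\Theta_0$, according to the model, and let $\hat m$ and $\hat\lambda_j$ be its density and hazards.

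The age and period effects of an unrecorded cause enter \eqref{param} only through integrals. To estimate them at the best rate we add a kernel step, in the spirit of the two-step method of \cite{FZ}. Fix $z=(u,t)\in\Omega$, with $x=u+t$. Let $\chi\ge0$ be a smooth function of the cohort, positive at $u$, whose support is so short that the age and period lines through $z$ stay inside $\Omega$ over it. Put $\hat\ell=(1,\hat\lambda_1,\ldots,\hat\lambda_r)^\top$, indexed from $0$ to $r$. On each nearby age line ($k=1$) or period line ($k=2$), define
\begin{equation}\label{dual}
\hat w_{jk}=\chi\Big[\Big(\int\chi\,\hat\ell\hat\ell^\top\Big)^{-1}\hat\ell\Big]_j,
\qquad\text{so that}\qquad\int\hat w_{jk}\,\hat\ell_i=I(i=j).
\end{equation}
These integrals run along the line, with the cohort as the variable. Let $K$ be an even, continuously differentiable density with compact support, and let $K_h(y)=K(y/h)/h$. The corrected estimator is
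\begin{equation}\label{est}
\hat\lambda_{j,h}(z)=\hat\lambda_j(z)\exp\Big\{-\frac1n\sum_{i=1}^n
\frac{K_h'(x-X_i)\,\hat w_{j1}(Z_i)+K_h'(t-T_i)\,\hat w_{j2}(Z_i)}{\hat m(Z_i)}\Big\}.
\end{equation}
No correction is made if one of the matrices in \eqref{dual} is singular.

\section{Hazard rates and their estimators: main properties}

The results rest on a uniqueness property of finite tables. Let
\[
\Gamma_N=\{z\in\mathbb Z^3:\ z_1+z_2+z_3=0,\ \max_k|z_k|\le N\}.
\]
On $\Gamma_N$, additive and multiplicative functions are defined as before, without any smoothness. Thus $r$ multiplicative functions are specified by the $3r(2N+1)$ positive values of their effects. Throughout, $\lambda_0=1$.

\begin{prop}\label{P}
For every $r\ge1$ there are an integer $N>r$ and a nonzero polynomial $\Psi$, with integer coefficients, in the $3r(2N+1)$ values of the effects, such that the following hold on $\Gamma_N$ whenever $\Psi\ne0$.

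(i) If $g_0,\ldots,g_r$ are additive and $\sum_{j=0}^rg_j\lambda_j=0$, then every $g_j$ is zero.

(ii) If $\bar\lambda_1,\ldots,\bar\lambda_r$ are multiplicative and $\sum_{j=1}^r\bar\lambda_j-\sum_{j=1}^r\lambda_j$ is additive, then the two lists agree up to order.

(iii) The values $\lambda_1(0),\ldots,\lambda_r(0)$ are distinct.
\end{prop}

\textit{Proof}. See the Appendix.

\medskip
We fix such an $N$ and $\Psi$, and refer to the following assumptions on the true hazards.

\begin{itemize}
\item[](A1) The functions $1,\lambda_1,\ldots,\lambda_r$ are linearly independent on every nondegenerate segment of an age, period or cohort line in $\overline\Omega$.
\item[](A2) The polynomial $\Psi$ is nonzero at the values that the effects take on at least one grid $z^*+\delta\Gamma_N\subset\Omega$, $\delta>0$.
\end{itemize}

\begin{thm}\label{T1}
(i) Assume (A1) and (A2). If $\bar\lambda_1,\ldots,\bar\lambda_{\bar r}$ are multiplicative, $1\le\bar r\le r$, and $\sum_{j=1}^{\bar r}\bar\lambda_j-\sum_{j=1}^r\lambda_j$ is additive on $\Omega$, then $\bar r=r$ and the two lists agree up to order. Consequently, in the full model $m$ determines the set $\{\lambda_1,\ldots,\lambda_r\}$, and no model with fewer causes gives the same $m$. In the basic model $m$ also determines which member of the set is $\lambda_1$.

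(ii) Take any $r$ multiplicative hazards, and add a polynomial of degree at most $2N$ to each of the $3r$ log-effects. Then (A1) and (A2) hold for Lebesgue almost every choice of the coefficients.
\end{thm}

\textit{Proof}. See the Appendix.

\medskip
The rival hazards in (i) need not satisfy (A1) or (A2), and they need not be close to the true ones. In the full model the label of the recorded cause cannot be recovered, because $\rho$ can absorb any ratio $\lambda_j/\lambda_1$.

For the next two results, fix a parameter $\theta^\circ$ whose hazards satisfy (A1) and (A2). Neighbourhoods are taken in the $C^1$ topology, within the model in use. The first result shows that unrecorded causes do not slow down the estimation of the recorded one in the basic model.

\begin{thm}\label{T2}
In the basic model there are a neighbourhood $\mathcal N$ of $\theta^\circ\in\Theta_0$ and a constant $C$ such that
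\[
\sup_{\theta\in\mathcal N}E_\theta\int_\Omega(\hat\lambda_1-\lambda_1)^2\le Cn^{-4/5}.
\]
\end{thm}

\textit{Proof}. See the Appendix.

\medskip
This is the order found in \cite{MUSB} for a function of age alone, with a single cause and independent truncation. The unrecorded hazards have a different rate. To state it, label the $\hat\lambda_j$ so that they are closest to the true hazards in supremum norm, keeping label 1 fixed in the basic model. Let $w_{jk}$ be the weights \eqref{dual} computed from the true hazards, and let $R(K')=\int K'^2$.

\begin{thm}\label{T3}
Consider either model, and fix $z\in\Omega$ and $1\le j\le r$.

(i) If $h\asymp n^{-1/7}$, then $\hat\lambda_{j,h}(z)-\lambda_j(z)=O_P(n^{-2/7})$, uniformly over a neighbourhood of $\theta^\circ$.

(ii) If $h=o(n^{-1/7})$ and $nh^3\to\infty$, then under $\theta^\circ$
\[
(nh^3)^{1/2}\big(\hat\lambda_{j,h}(z)-\lambda_j(z)\big)\to
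N\Big(0,\ \lambda_j(z)^2R(K')\sum_{k=1}^2\int\frac{w_{jk}^2}{m}\Big)
\]
in distribution. The integrals run along the age and period lines through $z$.

(iii) Suppose that the bound $B$ is strict at $\theta^\circ$, and that $j\ge2$ if the model is the basic one. For every neighbourhood $\mathcal N$ of $\theta^\circ$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\lambda}\ \sup_{\theta\in\mathcal N}P_\theta\big(|\tilde\lambda-\lambda_j(z)|\ge cn^{-2/7}\big)>0,
\]
where the infimum is over all estimators. The same bound holds for the total $\sum_{i=1}^r\lambda_i(z)$, which does not depend on labels.
\end{thm}

\textit{Proof}. See the Appendix.

\section{Illustrations}

\subsection{An identified family}

Let all the log-effects be polynomials of a common degree $d\ge2N$. Suppose that their coefficients, taken together, are real algebraic numbers that are linearly independent over $\mathbb Q$. Nonzero rational multiples of square roots of distinct primes will do. On a grid with rational coordinates, the values of the log-effects are again linearly independent over $\mathbb Q$. By the Lindemann--Weierstrass theorem their exponentials are algebraically independent, so (A2) holds. Along any age, period or cohort line, $\log(\lambda_i/\lambda_j)$ has degree exactly $d$ for $0\le i<j\le r$. Exponentials of polynomials with nonconstant differences are linearly independent on every interval, so (A1) holds too.

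\subsection{Hazards that are not identified}

Suppose that one cause has only two effects, say $\lambda_j=a(x)p(t)$. The hazard $a(x)\{p(t)+1\}$ differs from it by an additive function, which the full model absorbs in $\mu$. Hence (A1) and (A2) together force all three effects to be present in every cause, in a form that is not log-linear.

Three effects and (A1) are still not enough. Take $r=1$ and $\lambda_1=\prod_k(C+z_k)$ with $C$ large. This is a nonconstant quadratic on every age, period and cohort line, so (A1) holds. But $3z_1z_2z_3=z_1^3+z_2^3+z_3^3$ and $2z_1z_2=z_3^2-z_1^2-z_2^2$, so $\lambda_1$ is also additive. The pairs $(\lambda_1,\mu)$ and $(2\lambda_1,\mu-\lambda_1)$ then give the same data. Thus (A2) cannot be omitted.

\section{Conclusions}

Variation of the hazards between periods and cohorts invalidates the usual estimators for doubly truncated data. We have shown that, in generic multiplicative models, the same variation identifies the absolute hazards of all the causes, including those that are never recorded. The hazards of the unrecorded causes can be estimated at the rate $n^{-2/7}$ and no faster. In the basic model the recorded cause keeps the usual MISE order $n^{-4/5}$.

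The results have limits. They rely on the multiplicative form, and the estimators use $r$ and $B$. The proof gives the existence of $N$ and $\Psi$ without computing them, so the exceptional hazards are not classified. The information comes from the depletion of each cohort during the sampling interval, and the constants can be very large when that interval is short or the hazards are small. We report no numerical study, and we do not suggest that a sample of the size of EPIHeart would be sufficient.

\section*{Appendix}

\subsection*{Proof of Proposition 1}

Let $e_1=(0,1,-1)$, $e_2=(-1,0,1)$, $e_3=(1,-1,0)$ and $S_ky(z)=y(z+e_k)$. The shift $S_k$ preserves $z_k$, and $S_1S_2S_3=1$. Put
\[
L=(S_1-1)(S_2-1)(S_3-1)=\sum_{k=1}^3(S_k-S_k^{-1}).
\]
The six points $c\pm e_k$ form the \emph{ring} about $c$. The operator $L$ annihilates additive functions, so a multiplicative $y$ satisfies
\begin{equation}\label{ring}
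\prod_ky(c+e_k)=\prod_ky(c-e_k).
\end{equation}
Every polynomial $q$ of degree at most two is additive. If $g$ is additive then $L^3(qg)=0$, because $(S_k-1)^3$ annihilates $q$ times any function of $z_k$.

The first lemma proves a strong form of (i) for one choice of hazards. Its first step removes terms one at a time, as in the proof of the Darmois--Skitovich theorem \cite{KLR}, but with operators that do not commute.

\begin{lem}\label{L1}
Let $Q=(z_1^2+z_2^2+z_3^2)/2$ and $\lambda_j=e^{jQ}$, $0\le j\le r$. For all large $N$, the system
\begin{equation}\label{sys}
\sum_{j=0}^rg_j\lambda_j=0\ \text{ on }\Gamma_N,\qquad L^3g_j=0\ \text{ on }\Gamma_{N-3}\quad(0\le j\le r)
\end{equation}
has only the zero solution.
\end{lem}

\begin{proof}
\emph{Step 1: the infinite lattice.} On complex functions on $\Gamma_\infty=\bigcup_N\Gamma_N$ consider the invertible operators $E_{jk}=\lambda_jS_k\lambda_j^{-1}$. Explicitly, $E_{jk}y(z)=e^{-j(z\cdot e_k+1)}y(z+e_k)$. Hence
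\begin{equation}\label{comm}
E_{ik}E_{jl}=e^{(i-j)\,e_k\cdot e_l}E_{jl}E_{ik},\qquad e_k\cdot e_l\in\{2,-1\}.
\end{equation}
Let $V_j$ be the set of functions annihilated by $p(E_{j1})p(E_{j2})p(E_{j3})$ for some nonzero polynomial $p$. By \eqref{comm}, $V_j$ is a vector space and is invariant under every $E_{ik}$.

We claim that $V_i\cap V_j=\{0\}$ for $i\ne j$. Suppose that $y\ne0$ lies in both. Split its annihilator for the index $i$ into linear factors, apply them in turn, and stop at the last nonzero result. This gives an eigenvector $y'\in V_j$ of some $E_{ik}$. The same procedure with the index $j$ turns $y'$ into an eigenvector $y''$ of some $E_{jl}$. By \eqref{comm}, every monomial in $E_{j1},E_{j2},E_{j3}$ maps $y'$ to an eigenvector of $E_{ik}$. So $y''$ lies in a finite-dimensional space invariant under $E_{ik}$. But \eqref{comm} also shows that the vectors $E_{ik}^sy''$, $s\ge0$, are eigenvectors of $E_{jl}$ with distinct eigenvalues. This contradiction proves the claim.

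It follows by induction on $s$ that $V_0+\cdots+V_s$ is a direct sum. Indeed, let $y_0+\cdots+y_s=0$ with $y_j\in V_j$, and apply the annihilator of $y_s$. By the induction hypothesis it annihilates each $y_j$ with $j<s$, so these lie in $V_j\cap V_s=\{0\}$.

If $L^3g_j=0$ on $\Gamma_\infty$, then $g_j\lambda_j\in V_j$. Therefore \eqref{sys} has only the zero solution when $N=\infty$.

\emph{Step 2: continuation.} Let $n\ge6(r+1)$. We show that a solution on $\Gamma_{n+1}$ which vanishes on $\Gamma_n$ is zero. Consider the $n$ inner points of the side $z_1=n+1$, which are those with $-n\le z_2\le-1$. The terms of $L^3$ that raise $z_1$ by three add up to $S_3^3(1-S_1)^3$. Evaluate $L^3g_j=0$ at the centres $c$ with $c_1=n-2$ and $3-n\le c_2\le-1$. All the other terms involve points of $\Gamma_n$. Hence the third differences of $g_j$ along the inner points vanish, and on these points $g_j$ is a polynomial in $z_2$ of degree at most two.

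The function $Q$ is integer valued and takes each value at most twice on the side. Choose $3(r+1)$ inner points with distinct values of $Q$, and evaluate at them the functions $z_2^ie^{jQ}$, $0\le i\le2$, $0\le j\le r$. The determinant is a polynomial in the number $e$ with integer coefficients. Expand it along the $r+1$ blocks of three columns. The highest power of $e$ comes from exactly one term, which assigns the points to the blocks in increasing order of $Q$. Its coefficient is, up to sign, a product of nonzero Vandermonde determinants. Since $e$ is transcendental, the determinant is nonzero. So every $g_j$ vanishes at the inner points.

The other five sides are symmetric. At a vertex $\pm(n+1)e_k$, use $L^3g_j=0$ at the centre $\pm(n-2)e_k$. The vertex has coefficient $\pm1$, and $g_j$ vanishes at all the other points involved. So $g_j$ vanishes at the vertex too.

\emph{Step 3.} By Step 2, restriction of solutions from $\Gamma_{n+1}$ to $\Gamma_n$ is injective for large $n$. The dimension of the solution space is therefore eventually constant, and restriction is then bijective. So for large $N$ every solution extends to $\Gamma_\infty$, and it is zero by Step 1.
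\end{proof}

\begin{lem}\label{L2}
Let $N\ge2$. If $qg$ is additive on $\Gamma_N$ for every polynomial $q$ of degree at most two, then $g$ is constant.
\end{lem}

\begin{proof}
Fix two points of the ring about $c\in\Gamma_{N-1}$. Split the other four into two pairs, and let $q$ be the product of affine functions defining the lines through these pairs. No three points of a ring are collinear, so $q$ is nonzero at the two fixed points. The equations $Lq(c)=0$ and $L(qg)(c)=0$ show that $g$ has the same value at both. Thus $g$ is constant on each ring. The rings cover $\Gamma_N$, and rings with adjacent centres intersect.
\end{proof}

Now fix $N>6(r+1)$ for which Lemma \ref{L1} holds. Let $\mathcal H$ be the space of additive functions on $\Gamma_N$, and write $\lambda_j=e^{\varphi_j}$ with $\varphi\in\mathcal H^r$. The logarithms of the values of the effects map linearly onto $\mathcal H^r$, so ``almost every'' has the same meaning in both sets of coordinates. We use standard facts on the dimension and projection of semialgebraic sets \cite{BCR}. Three properties hold almost everywhere.

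\medskip
(a) \emph{System \eqref{sys} has only the zero solution.} By Lemma \ref{L1}, some maximal minor of this system is a nonzero polynomial in the values of the effects. Property (a) implies (i).

\medskip
(b) \emph{No combination $y=\sum_{j=0}^r\gamma_j\lambda_j$ with two or more nonzero constants $\gamma_j$ is multiplicative.} Fix such a vector $\gamma$ and a ring about $c$. We first check that \eqref{ring} is a nontrivial equation in the values of the effects. Choose $j\ge1$ with $\gamma_j\ne0$. Make the other hazards constant, with $C=\sum_{i\ne j}\gamma_i\lambda_i\ne0$, and take
\[
\lambda_j=\kappa\,2^{I(z_1=c_1+1)+I(z_3=c_3-1)}.
\]
The two sides of \eqref{ring} then differ by $C\gamma_j\kappa(C+\gamma_j\kappa)$, which is nonzero for suitable $\kappa>0$.

The $r+2$ rings about $(3i,3i,-6i)$, $0\le i\le r+1$, involve disjoint sets of values. So for fixed $\gamma$ the values that satisfy all their equations form a set of codimension at least $r+2$. Since $\gamma$ has only $r+1$ coordinates, the union over $\gamma$ is a semialgebraic set of positive codimension.

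\medskip
(c) Define $\Phi(\eta,\varphi)=\eta+\sum_{j=1}^re^{\varphi_j}$ on $\mathcal H^{r+1}$, a space of dimension $d$, say. The image of its differential is $W(\varphi)=\mathcal H+\sum_je^{\varphi_j}\mathcal H$. \emph{For almost every $(\eta,\varphi)$, the equality $\Phi(\bar\eta,\bar\varphi)=\Phi(\eta,\varphi)$ implies $W(\bar\varphi)=W(\varphi)$.}

To see this, let $\mathcal C$ be the closed set on which the differential is not injective. It is null by (a). By the area formula, $\Phi(\mathcal C)$ has zero $d$-dimensional Hausdorff measure. Cover the complement of $\mathcal C$ by countably many open sets on which $\Phi$ is an embedding, with images $M_1,M_2,\ldots$. At a density point of $M_i\cap M_l$ in $M_i$, the local defining functions of $M_l$ have zero derivative along $M_i$, so the two tangent spaces agree. Hence the points of $M_i$ that lie in $\Phi(\mathcal C)$, or in some $M_l$ with a different tangent space, form a null subset of $M_i$. Its preimage under the embedding is null. This proves (c).

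\medskip
Suppose that (a)--(c) hold and that $\Phi(\bar\eta,\bar\varphi)=\Phi(\eta,\varphi)$. Put $\bar\lambda_i=e^{\bar\varphi_i}$. By (c), $\bar\lambda_i\mathcal H\subset W(\varphi)$. So $\bar\lambda_i=\sum_{j=0}^rg_j\lambda_j$ with $g_j\in\mathcal H$. For every polynomial $q$ of degree at most two we also have $q\bar\lambda_i=\sum_{j=0}^rg_j^q\lambda_j$ with $g_j^q\in\mathcal H$. The functions $qg_j-g_j^q$ solve \eqref{sys}, so they vanish by (a). Lemma \ref{L2} shows that each $g_j$ is constant. By (b), $\bar\lambda_i=\gamma_i\lambda_{j(i)}$ for a constant $\gamma_i$ and an index $j(i)$.

The space $W(\bar\varphi)$ has dimension $d$, so the sum that defines it is direct. Hence the $j(i)$ are distinct and nonzero. Now (i), applied to $\Phi(\bar\eta,\bar\varphi)-\Phi(\eta,\varphi)=0$, gives $\gamma_i=1$ for all $i$. Statement (ii) does not involve $\eta$, so by Fubini's theorem it holds for almost every $\varphi$. Clearly (iii) does too.

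By the Tarski--Seidenberg theorem, the set of values for which one of (i)--(iii) fails is defined by sign conditions on finitely many nonzero integer polynomials. It is null, so it has no interior. It therefore lies in the zero set of the product $\Psi$ of these polynomials. \qed

\subsection*{Proof of Theorem 1}

(i) If $\bar r<r$, split $\bar\lambda_1$ into equal parts to obtain $r$ terms. The result for $\bar r=r$ would then make two of the $\lambda_j$ equal, contrary to (A1). So assume $\bar r=r$.

By continuity, $\Psi\ne0$ on the grid $z+\delta\Gamma_N$ for all $z$ near $z^*$. By Proposition \ref{P}(ii), the two lists agree at each such $z$ up to a permutation. By part (iii) and continuity, this permutation is constant near $z^*$. Relabel so that it is the identity. The additive functions
\[
g_j=\log(\bar\lambda_j/\lambda_j)\quad(1\le j\le r),\qquad g_0=\sum_{j=1}^r(\lambda_j-\bar\lambda_j)
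\]
vanish near $z^*$, and on all of $\Omega$ they satisfy
\begin{equation}\label{cont}
g_0+\sum_{j=1}^r(e^{g_j}-1)\lambda_j=0.
\end{equation}
By Pexider's equation, the three components $g_{jk}$ of $g_j$ are affine near $z_k^*$, and these affine functions sum to zero on the whole plane. After subtracting them, we may assume that each $g_{jk}$ vanishes near $z_k^*$. Let $(y_k^-,y_k^+)\subset I_k$ be the largest open interval about $z_k^*$ on which $g_{0k},\ldots,g_{rk}$ all vanish.

Let $y\in I_1$ satisfy $y_2^-+y_3^-<-y<y_2^++y_3^+$. The line $z_1=y$ contains a segment on which $g_j=g_{j1}(y)$ for every $j$. By \eqref{cont} and (A1), all these numbers are zero. Such values $y$ form an interval containing $z_1^*$, so
\begin{equation}\label{ends}
y_1^+\ge\min(z_1^+,-y_2^--y_3^-),\qquad y_1^-\le\max(z_1^-,-y_2^+-y_3^+),
\end{equation}
and likewise for the other indices. Suppose that $y_1^+<z_1^+$. Then $y_1^++y_2^-+y_3^-\ge0$. Hence $y_2^->-y_1^+-y_3^+$, and \eqref{ends} forces $y_2^-=z_2^-$. In the same way $y_3^-=z_3^-$. This gives $z_1^++z_2^-+z_3^->0$, contrary to \eqref{hex}. The other five endpoints are treated alike. So every $g_j$ vanishes on $\Omega$.

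By \eqref{key}, $m$ therefore determines the set of hazards and the function $\eta$. In the basic model $\eta=-D\log\lambda_1$. If $D\log\lambda_j=D\log\lambda_1$, then $\lambda_j/\lambda_1$ is constant on cohort lines, and (A1) gives $j=1$.

We shall also need the linear version of this result:
\begin{equation}\label{lin}
g_0,\ldots,g_r\text{ additive and }\sum_{j=0}^rg_j\lambda_j=0\text{ on }\Omega\quad\Longrightarrow\quad g_0=\cdots=g_r=0.
\end{equation}
Here Proposition \ref{P}(i) shows that the $g_j$ vanish near $z^*$. The continuation argument is unchanged, with $g_j$ in place of $e^{g_j}-1$.

\medskip
(ii) Polynomials of degree at most $2N$ can take arbitrary values at $2N+1$ points. So (A2) holds almost everywhere on any fixed grid.

For (A1), extend the log-effects to $C^1$ functions on $\mathbb R$. Consider the lines $z_1=y$, and fix $r+2$ distinct rational values of $z_2$. Hold the age and cohort polynomials fixed. Since $2N\ge r+1$, the coefficients of the period polynomials map linearly onto their $r(r+2)$ values at the chosen points. Suppose that $\lambda_0,\ldots,\lambda_r$ are linearly dependent at the $r+2$ corresponding points of some line. Then some $\lambda_j$ with $j\ge1$ is a linear combination of the other $r$ functions at those points. Given the other causes, the $r+2$ values of its period effect are a $C^1$ function of $y$ and of $r$ coefficients. They therefore lie in a null set. A countable union over $j$, the rational points and the three directions covers every failure of (A1). \qed

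\subsection*{Proof of Theorem 2}

Write $\|\cdot\|$ for $L^2$ norms, and $C,c$ for positive constants that do not depend on $n$ or $\theta$. Let $v$ denote a list of square integrable functions: $\beta_1$ and $G_{j1}$ of $x$, $\beta_2$ and $G_{j2}$ of $t$, and $\beta_3$ and $g_j$ of $u$, for $1\le j\le r$. For $\omega_1,\ldots,\omega_r\in C^1(\overline\Omega)$ define
\begin{equation}\label{op}
A_\omega v=\beta_1+\beta_2+t\beta_3-\sum_{j=1}^r\Big\{\omega_j(G_{j1}+G_{j2})+g_jJ\omega_j-J\big[(D\omega_j)(G_{j1}+G_{j2})\big]\Big\}.
\end{equation}
We call the last terms in the braces the \emph{integral terms}. If the functions of $x$ and $t$ are $C^1$, then
\begin{equation}\label{Dop}
DA_\omega v=\beta_1'+\beta_2'+\beta_3-\sum_{j=1}^r\omega_j(G_{j1}'+G_{j2}'+g_j).
\end{equation}

\begin{lem}\label{L3}
Let $\theta,\bar\theta\in\Theta$ have hazards close enough to those of $\theta^\circ$ in $C^1$. Put
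\[
\Delta=\log m_\theta-\log m_{\bar\theta},\qquad\varepsilon=\|\Delta\|,\qquad\omega_j=\int_0^1\lambda_j^s\bar\lambda_j^{1-s}ds.
\]
There are $v$ and $\beta_4(u)$ with $\|v\|+\|\beta_4\|\le C\varepsilon$ such that
\begin{equation}\label{rep}
\Delta=A_\omega v+\beta_4,\qquad\log(\lambda_j/\bar\lambda_j)=G_{j1}'+G_{j2}'+g_j.
\end{equation}
The functions $G_{jk}'$ and $g_j$, their derivatives, and the Lipschitz constants of these derivatives are bounded by $C$. If $\theta,\bar\theta\in\Theta_0$, then also $\|\lambda_1-\bar\lambda_1\|\le C\varepsilon$.
\end{lem}

\begin{proof}
\emph{Step 1: closed range.} Consider the operator $A(v,\beta_4)=A_{\lambda^\circ}v+\beta_4$. Apart from the integral terms, it is a sum $Y_1+Y_2+Y_3$, where $Y_k$ is a linear combination of the unknown functions of $z_k$. Up to sign, the coefficients are $1,\lambda_1^\circ,\ldots,\lambda_r^\circ$ for $k=1,2$, and $1,t,J\lambda_1^\circ,\ldots,J\lambda_r^\circ$ for $k=3$. By (A1) they are linearly independent on each segment with $z_k$ constant; for $k=3$, apply $D$ to see this. All such chords of $\overline\Omega$ have positive length, so by compactness their Gram matrices are uniformly positive definite. Hence $\sum_k\|Y_k\|^2\ge c\|(v,\beta_4)\|^2$.

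The integral terms are operators with bounded kernels. For $k\ne l$, the bilinear form $\langle Y_k,Y_l\rangle$ has a bounded kernel in the coordinates $(z_k,z_l)$. All of these are Hilbert--Schmidt, so they tend to zero along weakly null sequences. Thus a weakly null sequence whose image under $A$ tends to zero in norm must itself tend to zero in norm. It follows that $A$ is bounded below on the orthogonal complement of its kernel.

\emph{Step 2: the kernel.} Let $A(v,\beta_4)=0$. Near any interior line $z_k=y$, construct $C^1$ weights dual to the coefficients of $Y_k$, as in \eqref{dual}. Multiply the equation by these weights and integrate along the line. This expresses each unknown function of $z_k$, at almost every $y$, through weighted line integrals of the other two $Y_l$ and of the integral terms.

The line integral of $Y_l$ is $C^1$ in $y$, as one sees by using $z_l$ as the variable of integration. The integral terms are continuous. So all the unknown functions have continuous versions on the open ranges. The integral terms then have continuous derivatives under $D$. Using $u$ as the variable of integration, we conclude that the functions of $x$ and $t$ are $C^1$.

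Now \eqref{Dop} and \eqref{lin} show that $v$ lies in
\[
\mathcal K=\{v:\ \beta_1'+\beta_2'+\beta_3=0,\ \ G_{j1}'+G_{j2}'+g_j=0\text{ for all }j\}.
\]
By Pexider's equation, the entries of any $v\in\mathcal K$ are polynomials of degree at most two.

\emph{Step 3: perturbation.} By Steps 1 and 2,
\[
\|A_\omega v+\beta_4\|\ge c\|v\|\qquad\text{for all }v\perp\mathcal K\text{ and all }\beta_4
\]
when $\omega=\lambda^\circ$. The operator $A_\omega$ depends continuously on $\omega\in C^1$, so this persists for $\omega$ near $\lambda^\circ$.

Take $\beta_k=b_k-\bar b_k$ for $k\le3$ and $g_j=\log(c_j/\bar c_j)$. Let $G_{j1}$ and $G_{j2}$ be the primitives of $\log(a_j/\bar a_j)$ and $\log(p_j/\bar p_j)$ that vanish at the left endpoints. Since $\lambda_j-\bar\lambda_j=\omega_j\log(\lambda_j/\bar\lambda_j)$, equation \eqref{Dop} gives \eqref{rep} for some $\beta_4$. Subtract from $v$ its projection on $\mathcal K$, which consists of polynomials with bounded coefficients. By \eqref{Dop} this changes $A_\omega v$ only by a function of $u$, which we absorb in $\beta_4$. Now $\|v\|\le C\varepsilon$, and hence $\|\beta_4\|\le C\varepsilon$. The smoothness bounds follow from the definition of $\Theta$.

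In $\Theta_0$ we had $G_{1k}'=\beta_k$ for $k=1,2$ before the projection. After it, $G_{1k}'-\beta_k$ is a polynomial of degree at most two. Integration by parts shows that its inner product with any fixed smooth function of compact support is $O(\varepsilon)$. So its norm is $O(\varepsilon)$, and $\|G_{1k}'\|\le C\varepsilon$. The last assertion now follows from \eqref{rep}.
\end{proof}

The map $\theta\mapsto\log m_\theta$ is bounded and Lipschitz in supremum norm, and $\theta$ consists of finitely many functions of one variable. So the Hellinger bracketing entropy of either model at radius $\delta$ is $O(\delta^{-1/2})$; see \cite[Example 19.9]{vdV}. For such a class, \cite[Theorem 1]{WS} shows that the Hellinger error of the maximum likelihood estimator exceeds $\delta$ with probability at most $4e^{-cn\delta^2}$, for all $\delta\ge Cn^{-2/5}$. The densities are bounded above and below. Therefore $\varepsilon=\|\log m_\theta-\log\hat m\|$ satisfies
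\begin{equation}\label{rate}
\sup_\theta E_\theta\,\varepsilon^2\le Cn^{-4/5}.
\end{equation}

By compactness and Theorem \ref{T1}, there is $\delta_0>0$ with the following property. If $\|\log m_{\bar\theta}-\log m_{\theta^\circ}\|<2\delta_0$, then the hazards of $\bar\theta$, suitably labelled, are as close to $\lambda^\circ$ as Lemma \ref{L3} requires. In $\Theta_0$ this labelling fixes cause 1. Let $\mathcal N$ be a neighbourhood of $\theta^\circ$ on which the hazards are also this close and $\|\log m_\theta-\log m_{\theta^\circ}\|<\delta_0$.

For $\theta\in\mathcal N$, Lemma \ref{L3} gives $\|\hat\lambda_1-\lambda_1\|\le C\varepsilon$ when $\varepsilon<\delta_0$. When $\varepsilon\ge\delta_0$ the same inequality holds because the hazards are bounded. Theorem \ref{T2} follows from \eqref{rate}. \qed

\subsection*{Proof of Theorem 3}

\emph{Parts (i) and (ii).} Choose $\delta_0$ and $\mathcal N$ as above. By (A1), we may take them so small that the matrices in \eqref{dual} are uniformly invertible on the event $\varepsilon<\delta_0$. This event has probability tending to one, and we work on it. All bounds are uniform in $\theta\in\mathcal N$.

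Apply Lemma \ref{L3} with $\bar\theta=\hat\theta$. The functions $G_{jk}$ have three bounded weak derivatives. The functions $g_j$, and the function $\Delta$ of two variables, have two. The Gagliardo--Nirenberg inequalities and \eqref{rate} give
\begin{equation}\label{sup}
\begin{aligned}
\|G_{jk}\|_\infty&\le C\varepsilon^{6/7}=O_P(n^{-12/35}),&\quad\|G_{jk}'\|_\infty&\le C\varepsilon^{4/7}=O_P(n^{-8/35}),\\
\|g_j\|_\infty&\le C\varepsilon^{4/5}=O_P(n^{-8/25}),&\quad\|\Delta\|_\infty&\le C\varepsilon^{2/3}=O_P(n^{-4/15}).
\end{aligned}
\end{equation}
In particular $\|\omega_j-\hat\lambda_j\|_\infty=O_P(n^{-8/35})$.

Let $\psi_1$ and $\psi_2$ be the two terms in the numerator of \eqref{est}, viewed as functions of the data point. By \eqref{dual}, $\int_\Omega\psi_k=0$. Also $\int_\Omega|\psi_k|=O(1/h)$. Hence
\[
\int_\Omega\frac{\psi_1}{\hat m}\,m=\int_\Omega\psi_1(e^\Delta-1)=\int K_h'(x-y)F(y)\,dy+O_P(n^{-8/15}/h),
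\]
where $F(y)$ is the integral of $\hat w_{j1}\Delta$ along the line of age $y$. Insert $\Delta=A_\omega v+\beta_4$ and consider three groups of terms.
\begin{itemize}
\item The terms $\beta_1-\sum_i\omega_iG_{i1}$ contribute $-G_{j1}(y)+O_P(n^{-4/7})$ to $F(y)$, uniformly in $y$. This follows from \eqref{dual} and \eqref{sup}, on replacing $\omega_i$ by $\hat\lambda_i$.
\item Each term with an unknown function of $t$ or $u$ contributes a function whose derivative is $O(\varepsilon)$. To see this, integrate in that variable and differentiate its $C^1$ coefficient.
\item The integral terms contribute a function whose derivative is at most $C\max_{i,k}\|G_{ik}\|_\infty$. To see this, integrate in $u$, so that differentiation in $y$ becomes $D$.
\end{itemize}
Integrate by parts in $y$, except in the $O_P(n^{-4/7})$ remainder. Since $K$ is even and $G_{j1}''$ is Lipschitz,
\[
\int_\Omega\frac{\psi_1}{\hat m}\,m=-G_{j1}'(x)+O_P\big(h^2+n^{-12/35}+n^{-8/15}/h\big).
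\]
The same argument along period lines gives $-G_{j2}'(t)$ for $\psi_2$. Let $P_n$ be the empirical law of the data and $P$ their true law. By \eqref{rep} and the bound on $g_j$,
\begin{equation}\label{exp}
\log\frac{\hat\lambda_{j,h}(z)}{\lambda_j(z)}=-(P_n-P)\frac{\psi_1+\psi_2}{\hat m}+O_P\big(h^2+n^{-8/25}+n^{-8/15}/h\big).
\end{equation}
When $h=O(n^{-1/7})$, the last two error terms are $o((nh^3)^{-1/2})$.

The differences $\hat w_{jk}/\hat m-w_{jk}/m$ tend to zero uniformly, in probability. They range over a class with entropy $O(\delta^{-1/2})$ in supremum norm. Take the members of this class with norm at most $\delta$, and multiply them by $K_h'$, whose $L^2$ norm is $O(h^{-3/2})$. The bracketing maximal inequality \cite[Corollary 19.35]{vdV} bounds the expected supremum of $|P_n-P|$ over the products by
\[
C(nh^3)^{-1/2}\int_0^{C\delta}(1+s^{-1/4})\,ds.
\]
So we may replace $\hat w_{jk}/\hat m$ by $w_{jk}/m$ in \eqref{exp}, with an error $o_P((nh^3)^{-1/2})$.

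What remains is a centred average of independent variables bounded by $Ch^{-2}$. The $k$th part of each has variance $h^{-3}\{R(K')\int w_{jk}^2/m+o(1)\}$. The covariance between the two parts is $O(h^{-2})$. Chebyshev's inequality gives (i). In (ii) we have $h^2=o((nh^3)^{-1/2})$ and $nh\to\infty$, so Lindeberg's theorem and the delta method give the stated limit.

\medskip
\emph{Part (iii).} Let $\zeta$ be smooth with compact support and $\zeta'(0)=1$. Put $h=n^{-1/7}$ and $G(y)=\delta h^3\zeta((y-x)/h)$, where $\delta>0$ is small and fixed. Starting from $\theta^\circ$, replace $a_j$ by $a_j(1+G')$. Then $J\lambda_j$ changes by
\[
J(\lambda_jG')=\lambda_jG-(\lambda_jG)\big|_{t=t_*(u)}-J(G\,D\lambda_j).
\]
The middle term is a function of $u$, with norm $O(h)$ in the sense that defines $\Theta$. Adjust $b_4$ to cancel it, and add a constant of order $h^4$ to restore total mass one. For small $\delta$ and large $n$ the new parameter lies in $\mathcal N$. It lies in $\Theta_0$ if $\theta^\circ\in\Theta_0$ and $j\ge2$.

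The log-density has changed by $O(h^3)$ on a strip of width $O(h)$, and by $O(h^4)$ elsewhere. The squared Hellinger distance between the two densities is therefore $O(h^7)=O(1/n)$. So the total variation distance between the laws of the two samples is bounded away from one. On the other hand, both $\lambda_j(z)$ and $\sum_{i=1}^r\lambda_i(z)$ have changed by $\delta\lambda_j^\circ(z)n^{-2/7}$. Le Cam's two-point bound completes the proof. \qed

\end{document}
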